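# The Price of Normalizing the Exploration Bonus in Online Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration bonuses are usually analyzed with a theoretical confidence width, but are often implemented by dividing the bonus by its typical size on past data. The DEPO method of Zhang et al. (2026) for online *reinforcement learning from human feedback* (RLHF) does this with a running median. We determine what this substitution costs for the optimistic rule underlying their analysis. We assume linear Bradley–Terry rewards of norm at most one in dimension $d$, i.i.d. prompts, a horizon $T\ge d^2$, and comparisons of diversity $\gamma$. All rates are worst-case over tasks and sampler policies, up to logarithmic factors. With no bonus, the preference regret is $\min\{T,\sqrt{dT/\gamma}\}$. If the stabilizer added to the median is at most $\sqrt{d/T}$, the best tuning gives $\min\{(dT)^{2/3},\,d^{3/4}\gamma^{-1/4}\sqrt T\}$, with matching upper and lower bounds. For root-mean-square normalization with such a stabilizer, we obtain a formula for the regret of every bonus shape with power-like growth. Without diversity, the square is the only power that attains the minimax rate $d\sqrt T$.

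## 1 Introduction

In online RLHF, a language model generates the responses on which it will next receive preference labels. A standard way to make those labels informative is to add an *exploration bonus* that favors uncertain responses (Xie et al., 2024; Cen et al., 2024; Chen et al., 2025).

Zhang et al. (2026) build such a bonus from the covariance of historical comparisons. Their method, DEPO, multiplies an elliptical radius by a confidence width. They bound its exploration cost by about $\sqrt{dT/\gamma}$ when the comparisons are *conditionally $\gamma$-diverse*, and by about $d\sqrt T$ in general. Their implementation replaces the width by a constant divided by the median historical radius, which keeps the bonus at a stable scale during training.

This leaves two questions. First, features of norm at most one force $\gamma\le1/d$, so $\sqrt{dT/\gamma}$ is never smaller than $d\sqrt T$. Does diversity really help? Second, the analysis does not cover the normalized bonus, whose effective width can be too small early in training and too large later. What regret can it achieve?

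In this paper, we answer both questions for the optimistic rule underlying their analysis, with bounded linear rewards, i.i.d. prompts, $T\ge d^2$ and a worst-case sampler. Our upper and lower bounds match in $d$, $\gamma$ and $T$ up to logarithms. The rate $\sqrt{dT/\gamma}$ is the regret of using no bonus at all. For the best-tuned normalized bonus with a small stabilizer, diversity does help, through the *fourth root* of $\gamma$. Without diversity, that bonus cannot beat $(dT)^{2/3}$. Normalizing by the root mean square and then squaring restores the minimax rate $d\sqrt T$.

## 2 Preliminary

In this section, we fix the model, the performance measure and the reward estimator.

In round $t$, a prompt $x_t\sim\rho$ is drawn independently of the past. The learner draws $y_t\sim\pi_t(\cdot\mid x_t)$, and a sampler independently draws $y_t'\sim\pi_t^{\rm sam}(\cdot\mid x_t)$ from the same finite response set. Both policies may depend on the history $\mathcal F_{t-1}$. The label $z_t\in\{0,1\}$ records whether $y_t$ is preferred. Given a known feature map $\phi$ into $\mathbb R^d$, write $\psi(x,y,y')=\phi(x,y)-\phi(x,y')$ and $\psi_t=\psi(x_t,y_t,y'_t)$.

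**Assumption 1 (Linear Bradley–Terry model).** We have $\|\psi(x,y,y')\|_2\le1$ and $\mathbb P^*(y\succ y'\mid x)=\sigma(\langle\theta^*,\psi(x,y,y')\rangle)$, where $\sigma$ is the sigmoid and $\|\theta^*\|_2\le1$.

**Definition 1 (Representation diversity; Zhang et al., 2026).** A task, consisting of $\rho$, $\phi$, $\theta^*$ and the sampler, is *$\gamma$-diverse* for a learner if $\mathbb E[\psi_t\psi_t^\top\mid\mathcal F_{t-1}]\succeq\gamma I$ in every round. We allow $\gamma=0$.

Let $y^*(x)$ maximize $\langle\theta^*,\phi(x,\cdot)\rangle$. The expected *preference regret* is

$$
\mathrm R_{\rm pref}(T)=\mathbb E\sum_{t=1}^T\big[\mathbb P^*(y^*(x_t)\succ y_t'\mid x_t)-\mathbb P^*(y_t\succ y_t'\mid x_t)\big].
$$

**Reward Estimation.** We use the estimator from the analysis of DEPO, with norm bound and ridge parameter equal to one. Thus $\hat\theta_t$ minimizes the logistic loss of the first $t$ comparisons plus $\frac12\|\theta\|_2^2$ over the unit ball. Let $V_t=I+\sum_{s\le t}\psi_s\psi_s^\top$. The *radius* of $\psi$ is $\|\psi\|_{V_t^{-1}}=(\psi^\top V_t^{-1}\psi)^{1/2}$.

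## 3 Algorithm and Theory

In this section, we define normalized bonuses, give the regret of the DEPO bonus, and then treat general shapes. Proofs are in the appendix.

### 3.1 Normalized Exploration Bonuses

Let $\bar r_t$ be either the median or the root mean square (RMS) of the historical radii $\|\psi_s\|_{V_t^{-1}}$, $s\le t$, with $\bar r_0=0$. Given a *shape* $f$ and a *stabilizer* $\varepsilon$, define

$$
b_t(\psi)=f\left(\frac{\|\psi\|_{V_t^{-1}}}{\bar r_t+\varepsilon}\right).
$$

The DEPO bonus, with the whole history as its buffer, is the case of the median and $f(u)=cu$. The learner maximizes the optimistic win rate, breaking ties arbitrarily:

$$
\pi_{t+1}(x)\in\arg\max_y\ \mathbb E_{y'\sim\pi^{\rm sam}_{t+1}(\cdot\mid x)}\,\sigma\big(\langle\hat\theta_t,\psi(x,y,y')\rangle+b_t(\psi(x,y,y'))\big).\tag{1}
$$

Fix $p\ge1$. We call $f:[0,\infty)\to[0,\infty)$ *admissible* if

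$$
\alpha^{1/p}f(u)\le f(\alpha u)\le\alpha^pf(u)\qquad\text{for all }u\ge0,\ \alpha\ge1 .
$$

Such a shape is nondecreasing and has $f(0)=0$. Examples are $f\equiv0$ and $cu^q$ with $1/p\le q\le p$. Let $\mathfrak R(f)$ be the supremum of $\mathrm R_{\rm pref}(T)$ for rule (1) over all $\gamma$-diverse tasks satisfying Assumption 1.

Throughout, we assume

$$
2\le d\le\sqrt T,\qquad 0\le\gamma\le\frac1{16d},\qquad T^{-2}\le\varepsilon\le1,\tag{2}
$$

and write

$$
\tau=\frac d{\sqrt T},\qquad U=\min\Big\{\frac1{\sqrt{d\gamma}},\frac1\tau\Big\},\qquad
\omega=\begin{cases}\varepsilon\sqrt{T/d}&\text{for the median,}\\ 1+\varepsilon\sqrt{T/d}&\text{for the RMS.}\end{cases}
$$

The symbols $\lesssim$, $\gtrsim$ and $\tilde\Theta$ hide factors $C\log^CT$, where $C$ depends only on $p$. The benchmark is $d\sqrt T$, which no learner can beat in order for any $\gamma$ in (2) (Lemma 5).

### 3.2 Regret of the DEPO Bonus

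The coefficient $c$ may be tuned with knowledge of $d$, $T$, $\gamma$ and $\varepsilon$.

**Theorem 1.** *Under (2), for both the median and the RMS,*

$$
\inf_{c\ge0}\mathfrak R(u\mapsto cu)=\tilde\Theta\left(d\sqrt T\,\Big(1+\min\Big\{U,\ \sqrt{U/\omega},\ (\tau\omega^2)^{-1/3}\Big\}\Big)\right).
$$

*In particular, if $\varepsilon\le\sqrt{d/T}$, then every $c$ has*

$$
\mathfrak R(u\mapsto cu)\gtrsim\min\big\{(dT)^{2/3},\ d^{3/4}\gamma^{-1/4}\sqrt T\big\}.
$$

*The best $c$ attains this rate for the RMS with any such $\varepsilon$, and for the median with $\varepsilon=\sqrt{d/T}$.*

**Remark 1.** With the median, the stabilizer is a statistical parameter. If $\omega\le1/U$, the optimal regret is $\tilde\Theta(d\sqrt T\,U)$, the same as with no bonus. For fixed $d$ and $\gamma=0$, the rate $\sqrt T$ requires $\varepsilon\gtrsim T^{-1/4}$. A stabilizer of size $T^{-1/4}$ dominates $\bar r_t$ after $2d\sqrt T$ rounds, so it effectively turns normalization off.

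### 3.3 Regret of a General Bonus Shape

The next two quantities measure how far $f$ rises above, and falls below, the parabola $\tau u^2$:

$$
\mathrm{Over}(f)=\sup_{1\le u\le U}\frac{\min\{1,f(u)\}}{\tau u^2},\qquad
\mathrm{Under}(f)=\sup_{1\le u\le U,\ f(u)\le1}\min\Big\{u,\frac{\tau u^2}{f(u)}\Big\}.
$$

An empty supremum is zero, and $1/0=\infty$.

**Theorem 2.** *Under (2), for the RMS with $\varepsilon\le\sqrt{d/T}$, every admissible $f$ satisfies*

$$
\mathfrak R(f)=\tilde\Theta\Big(d\sqrt T\,\big(1+\mathrm{Over}(f)+\mathrm{Under}(f)\big)\Big).
$$

**Corollary 1.** *In the setting of Theorem 2, $\mathfrak R(0)=\tilde\Theta(\min\{T,\sqrt{dT/\gamma}\})$. For each fixed $q>0$, we have $\inf_c\mathfrak R(u\mapsto cu^q)=\tilde\Theta(d\sqrt T\,\mathcal A_q)$, where*

$$
\mathcal A_q=\begin{cases}\min\{U,\tau^{-2/(q+2)}\}^{1-q/2},&q\le2,\\[2pt] \min\{U,\tau^{-q/(3q-2)}\}^{1-2/q},&q\ge2.\end{cases}
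$$

*The shape $f(u)=\tau u^2$, which does not depend on $\gamma$, has regret $\tilde\Theta(d\sqrt T)$.*

For $\gamma=0$ and fixed $d$, the exponent of $T$ is $2/(q+2)$ when $q\le2$, and $(2q-2)/(3q-2)$ when $q\ge2$. It equals $1/2$ only at $q=2$.

**Remark 2.** The intuition is as follows. Responses with normalized radius $u$ can occupy about $T/u^2$ rounds, so their bonus can cost $Tf(u)/u^2$. Their estimation error at time $t$ can be about $ud/\sqrt t$. This hides a good response until $t\approx(ud/f(u))^2$, at cost $d^2u^2/f(u)$. The two costs multiply to $d^2T$ and balance only on the parabola. The main work is to realize that estimation error with the actual estimator, i.i.d. prompts and diversity in every round (Lemma 7).

**Remark 3 (Scope).** Rule (1) maximizes the optimistic functional in the appendix of Zhang et al. (2026), so it isolates the bonus as the source of exploration. We make no claim about their full training objective, which also contains a likelihood term and the policy's own reward margin.

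Our upper bounds hold for every sampler, including a periodically refreshed copy of the policy. Our hard tasks are diverse whatever the learner does. They use a sampler that is never refreshed, with one exception: the sharp dependence of $\mathrm{Under}(f)$ on $d$, for $d$ above a power of $\log T$, uses a sampler that reacts to past labels.

## 4 Related Work

In this section, we discuss the closest results and the ideas that we borrow.

**Exploration Bonuses and Their Normalization.** Preference regret comes from Chen et al. (2025). The diversity condition and the median rule come from Zhang et al. (2026). Dividing a bonus by a running scale is established practice in deep reinforcement learning (Burda et al., 2019; Henaff et al., 2022), but we know of no earlier regret characterization for it. Ben Yahmed et al. (2026) show that LinUCB with a small constant width can have linear regret on a polytope. Our upper bounds build on Abbasi-Yadkori et al. (2011). The idea that an inverse-count bonus can suffice without exact optimism is the quasi-optimism of Lee and Oh (2025); see also arXiv:2612.09742 for linear bandits. Our guarantee for the square is a normalized version of that idea.

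**Diversity and Adaptive Bias.** Bastani et al. (2021) and Kannan et al. (2018) show that diverse contexts can make greedy learning effective. Corollary 1 gives the worst-case rate of greedy learning under Definition 1. Adaptive sampling can bias sample means downward (Nie et al., 2018). Such biases can add up across coordinates to a factor $\sqrt d$ (Lattimore and Szepesvári, 2020, Chapter 20), an effect that Hamidi and Bayati (2020) use against Thompson sampling. Lemma 7 uses this mechanism and sustains it while every direction keeps being sampled. Lemma 5 is the standard hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

## 5 Conclusion

We determined the worst-case preference regret of rule (1) with normalized elliptical bonuses, for bounded linear rewards and up to logarithms. With a small stabilizer, tuning the DEPO bonus improves the factor $(d\gamma)^{-1/2}$ over the minimax rate to $\min\{(d\gamma)^{-1/4},(T/d^2)^{1/6}\}$, and no further. The squared, RMS-normalized radius removes this factor. Matching lower bounds for the full DEPO objective with a frequently refreshed sampler remain open.

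## A Appendix

We first prove four lemmas for the upper bounds and three for the lower bounds, and then combine them. Write $L=\log T$ and $r_t=\|\psi_t\|_{V_{t-1}^{-1}}\le1$. The symbols $O,\Omega,\Theta$ hide absolute constants only. We often use that $1/6\le\sigma'\le1/4$ on $[-1,1]$. The shape $f$ is always admissible.

### A.1 Technical Lemmas

**Lemma 1 (Standard Bounds).** *Let $\beta=C_0\sqrt{dL}$ for a suitable absolute constant $C_0$. For any learner on a $\gamma$-diverse task, there is an event $\mathcal E$ of probability at least $1-2/T$ on which, for all $t\le T$:*

*(a) $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$.*

*(b) $V_t\succeq(1+\gamma t/2)I$ if $\gamma t\ge24L$. Hence $V_t\succeq\frac{\gamma t}{24L}I$ for every $t$.*

*Moreover, the following always hold:*

*(c) $r_t^2\le2\log(\det V_t/\det V_{t-1})$, so $\sum_tr_t=O(\sqrt{dTL})$.*

*(d) The RMS satisfies $\bar r_t^2=\operatorname{tr}(I-V_t^{-1})/t\le d/t$, and the median satisfies $\bar r_t^2\le2d/t$.*

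**Proof.** Part (a) is the self-normalized bound for this estimator (Zhang et al., 2026, Lemma 2), at confidence level $1/T$ and with $\log\det V_t\le d\log(1+T)$.

The adapted matrix Chernoff inequality (Tropp, 2011, Theorem 3.1) gives

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_{s\le t}\psi_s\psi_s^\top\Big)\le\frac{\gamma t}2\Big)\le de^{-\gamma t/8}.
$$

A union bound and $V_t\succeq I$ give (b).

Part (c) follows from $\det V_t=(1+r_t^2)\det V_{t-1}$ and Cauchy–Schwarz. For (d), the squared historical radii sum to $\operatorname{tr}(V_t^{-1}(V_t-I))$, and at least half of the radii are no smaller than the median. ∎

Define the *optimism deficit*

$$
\Gamma_t=\sup_{\|\psi\|_2\le1}\big(\min\{2,\beta\|\psi\|_{V_t^{-1}}\}-b_t(\psi)\big)_+\le2 .
$$

**Lemma 2 (Regret Decomposition).** *Rule (1) satisfies*

$$
\mathrm R_{\rm pref}(T)\le O(dL\sqrt T)+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T\big(\Gamma_{t-1}+\min\{1,b_{t-1}(\psi_t)\}\big)\Big].
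$$

**Proof.** Suppose (a) holds at time $t-1$. Then every $\psi$ in the unit ball has

$$
\langle\theta^*,\psi\rangle\le\langle\hat\theta_{t-1},\psi\rangle+b_{t-1}(\psi)+\Gamma_{t-1}.
$$

So the true win rate of $y^*$ is at most its score in (1) plus $\Gamma_{t-1}$. The chosen response has at least the same score, and

$$
\sigma\big(\langle\hat\theta_{t-1},\psi_t\rangle+b_{t-1}(\psi_t)\big)\le\sigma(\langle\theta^*,\psi_t\rangle)+\beta r_t+\min\{1,b_{t-1}(\psi_t)\}.
$$

Take expectations, sum over $t$, and apply (c). Failures of $\mathcal E$ contribute $O(1)$. ∎

**Lemma 3 (Optimism Deficit).** *For either statistic, on $\mathcal E$, every $1\le t\le T$ with $\varepsilon\le\sqrt{2d/t}$ has $\Gamma_t\lesssim(1+\mathrm{Under}(f))\,d\sqrt T/t$.*

**Proof.** Fix $\psi$, and put $u=\|\psi\|_{V_t^{-1}}\sqrt{t/d}$ and $\xi=\min\{2,\beta\|\psi\|_{V_t^{-1}}\}$. By (d), $b_t(\psi)\ge f(u/3)$. It therefore suffices to bound $\xi$ when $\xi>f(u/3)$.

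Set $v=\xi\sqrt t/(CLd)$, where $C$ is large depending on $p$. Then $v\le C_0u/(C\sqrt L)$ and $v\le2/(CL\tau)$. Since (b) gives $u\le\sqrt{24L/(d\gamma)}$, we obtain $v\le U$ and $v\le u/(3\cdot2^p)$. By admissibility, $f(v)\le f(u/3)/2\le\xi/2\le1$. Finally,

$$
\xi t=CLdv\sqrt t\lesssim d\sqrt T\,v,\qquad
\xi t=\frac{(CLdv)^2}{\xi}\lesssim d\sqrt T\,\frac{\tau v^2}{f(v)} .
$$

If $v<1$, the first bound suffices. Otherwise the two bounds give $\xi t\lesssim d\sqrt T\,\mathrm{Under}(f)$. ∎

**Lemma 4 (Cumulative Bonus).** *For the RMS, on $\mathcal E$,*

$$
\sum_t\min\{1,b_{t-1}(\psi_t)\}\lesssim d\sqrt T\,(1+\mathrm{Over}(f)).
$$

*For $f(u)=cu$ and either statistic, the same sum is $\lesssim d\sqrt T+cT/\omega$ on $\mathcal E$.*

**Proof.** Consider the RMS. Let $u_t=r_t/(\bar r_{t-1}+\varepsilon)$ and $G_t=\log\det V_t$. For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$, so $G_t\le3L\operatorname{tr}(I-V_t^{-1})$. For $t\le n\le T$, parts (c) and (d) then give

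$$
\min\{u_t^2,n\}\le6Ln\min\Big\{1,\frac{G_t-G_{t-1}}{G_{t-1}+\varepsilon^2}\Big\}\le12Ln\log\frac{G_t+\varepsilon^2}{G_{t-1}+\varepsilon^2}.
$$

Telescoping and using $\varepsilon\ge T^{-2}$,

$$
\sum_{t\le n}\min\{u_t^2,n\}=O(L^2n).\tag{3}
$$

If $u_t\le2U$, then $u_t^2\le T$ and $\min\{1,f(u_t)\}\le2^p\,\mathrm{Over}(f)\,\tau(1+u_t^2)$. By (3), these rounds contribute $\lesssim\mathrm{Over}(f)\,\tau T$, and $\tau T=d\sqrt T$.

By (3) again, the number of rounds $t\le n$ with $u_t>2U$ is $\lesssim1+n/U^2$. If $U=1/\tau$, take $n=T$ to get $\lesssim d^2\le d\sqrt T$ such rounds.

Otherwise $U=(d\gamma)^{-1/2}$. Whenever $\gamma t\ge24L$, parts (b) and (d) give $r_{t+1}^2\le2/(\gamma t)$ and $\bar r_t^2\ge d/(2t)$, so $u_{t+1}\le2U$. We may thus take $n\le\lceil24L/\gamma\rceil$, which gives $\lesssim d$ such rounds. This proves the first claim.

For $f(u)=cu$ and either statistic, the sum is at most $(c/\varepsilon)\sum_tr_t\lesssim cT/(\varepsilon\sqrt{T/d})$. For the RMS it is also $\lesssim d\sqrt T+cT$, because $\mathrm{Over}(f)\le c/\tau$. ∎

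In the constructions below, we identify responses with their features. A comparison is *informative* if $\psi_t\ne0$. With two responses and a uniform sampler, this has probability $1/2$ whatever the learner plays.

**Lemma 5 (Minimax Floor).** *Every learner has regret at least $d\sqrt T/24$ on some $\frac1{4d}$-diverse task.*

**Proof.** Use one prompt, responses $\{\pm1\}^d/(2\sqrt d)$ and the uniform sampler, whose covariance is $I/(4d)$. Draw $\theta^*$ uniformly from $\{\pm\sqrt{d/T}\}^d$.

Flipping one sign changes each logit by at most $2/\sqrt T$. The KL divergence between labels with logits $a$ and $a'$ is at most $(a-a')^2/8$. The two transcripts therefore have divergence at most $1/2$, and total variation distance at most $1/2$.

Hence each coordinate of $y_t$ has the wrong sign with probability at least $1/4$. Each wrong sign costs $1/\sqrt T$ in reward, and at least $1/(6\sqrt T)$ in win rate. ∎

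**Lemma 6 (Over-exploration).** *There is an absolute constant $C_2$ such that the following holds for either statistic. If $T\ge C_2$, $1\le u\le U$ and $B:=f(u/(7\omega))\ge C_2L\tau u$, then $\mathfrak R(f)=\Omega(T\min\{1,B\}/u^2)$.*

**Proof.** Let $h=\min\{1,4/u\}$, $\Delta=\min\{1,B\}/4$ and $\theta^*=\sqrt2\Delta e_d$. Use the following prompts.

| Prompt | Probability of each | Responses | Sampler |
|---|---|---|---|
| idle | $3/4$ | $0$ | plays $0$ |
| background $j\le d$ | $1/(8d)$ | $0,\ he_j$ | uniform |
| trap $i<d$ | $1/(8(d-1))$ | $0,\ g_i=(e_i-e_d)/\sqrt2$ | plays $0$ |

The task has diversity $\gamma'=h^2/(16d)$, which is at least $\gamma$ and at least $1/(16du^2)$. Each $g_i$ has reward $-\Delta$.

Since $T/d\ge\sqrt T$, Chernoff bounds show that the following hold together with probability at least $1/2$:

- The event $\mathcal E$ holds with $\gamma'$ in place of $\gamma$.
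- For every $t\ge T/2$, more than half of the first $t$ prompts are idle.
- Each background prompt occurs at most $T/(4d)$ times.
- Each trap occurs in at least $T/(48d)$ rounds $t+1$ with $t\ge T/2$.

Fix $t\ge T/2$. The median is zero and the RMS is at most $\sqrt{2d/T}$, so $\bar r_t+\varepsilon\le2\omega\sqrt{d/T}$. By (a) and (b), $|\langle\hat\theta_t-\theta^*,g_i\rangle|=O(L\tau u)$, which is at most $B/2$ for large $C_2$.

Suppose $g_i$ has been played at most $T/(du^2)$ times. Since $T/(du^2)\ge1$, we get $e_i^\top V_te_i\le6T/(du^2)$. By Cauchy–Schwarz,

$$
\|g_i\|^2_{V_t^{-1}}\ge\frac{\langle g_i,e_i\rangle^2}{e_i^\top V_te_i}\ge\frac{du^2}{12T}.
$$

Hence $b_t(g_i)\ge B$ and $\langle\hat\theta_t,g_i\rangle+b_t(g_i)\ge B/2-\Delta>0$. So rule (1) plays $g_i$ on trap $i$.

It follows that every $g_i$ is played at least $T/(48du^2)$ times. Each play costs at least $\Delta/6$. ∎

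**Lemma 7 (Under-exploration).** *Let $\ell=C_1L$ for a large absolute constant $C_1$, and let $J=\ell^{23}$. Suppose $1\le u\le U/J$, $\tau u\le\xi\le1/J$ and $f(Ju)\le\xi/J$. Then $\mathfrak R(f)\ge d^2u^2/(J\xi)$ for either statistic and every $\varepsilon$.*

**Proof.** Implied constants in this proof do not depend on $C_1$. The hypotheses give $T\ge J^2$ and $\gamma\le1/(dJ^2u^2)$. The optimality condition for $\hat\theta=\hat\theta_t$ is

$$
\Lambda\hat\theta=\sum_{s\le t}\big(z_s-\sigma(\langle\hat\theta,\psi_s\rangle)\big)\psi_s,\tag{4}
$$

where $\Lambda\ge1$, and $\Lambda=1$ if $\|\hat\theta\|_2<1$.

Both constructions use *filler* prompts to keep $\bar r_t$ large. Filler $j$ has its own coordinate, responses $\{0,\frac14,\frac12,\frac34,1\}e_j$ and a uniform sampler. The fillers are equally likely and have total probability $3/4$. Each round is therefore an informative filler comparison with probability $3/5$.

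**Part I: $d<\ell^{11}$.** Let coordinates $2,\dots,d$ be fillers. Add two prompts with responses $0$ and $e_1$. The background prompt has probability $1/(8u^2)$ and a uniform sampler. The test prompt has the remaining probability, at least $1/8$, and its sampler plays $0$. The diversity is at least $\min\{3/(32d),1/(16u^2)\}\ge\gamma$.

Put $k=\lfloor1/(100\xi^2)\rfloor\ge J^2/200$ and $\theta^*=e_1/\sqrt k$. Draw the labels of the informative comparisons on $e_1$ in advance. Let $W_j$ be the wins minus the losses of $e_1$ among the first $j$ of them. This walk has drift at most $1/(2\sqrt k)$.

By the Berry–Esseen theorem, $W_k\le-4\sqrt k$ with probability $\Omega(1)$. By Kolmogorov's inequality, the centered walk rises by at most $2\sqrt k$ during the next $k$ steps with probability at least $3/4$. So, with probability $\Omega(1)$,

$$
W_j\le-\sqrt k\qquad\text{for all }k\le j\le2k.\tag{5}
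$$

Let $t_0\ge k$ be the round of the $k$-th informative comparison on $e_1$. Except with probability $O(1/T)$, the event $\mathcal E$ holds and Chernoff bounds give the following:

- We have $t_0\le33ku^2$.
- The next $\lfloor8ku^2\rfloor$ rounds contain fewer than $k$ informative background comparisons.
- For all $t\ge k$, more than half of the first $t$ rounds are informative filler comparisons, and each filler has $\Omega(t/d)$ of them.

These rounds lie within the horizon, since $41ku^2\le u^2/\xi^2\le T$. Work on this event together with (5).

Consider $t_0\le t<t_0+\lfloor8ku^2\rfloor$, and suppose the learner has not played $e_1$ on the test prompt after round $t_0$. Then the number $N$ of informative comparisons on $e_1$ lies in $[k,2k]$. The matrix $V_t$ is diagonal with entries $\Omega(k/d)$, so (a) gives $\|\hat\theta\|_2<1$ and $\Lambda=1$. By (4) and (5),

$$
\langle\hat\theta,e_1\rangle\le-\frac{\sqrt k/2}{1+N/4}\le-\frac1{2\sqrt k}\le-5\xi .
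$$

Also $\bar r_t=\Omega(t^{-1/2})$ and $\|e_1\|_{V_t^{-1}}\le k^{-1/2}$. The normalized radius of $e_1$ is thus $O(u)$, and its bonus is at most $f(Ju)\le\xi/J$.

By induction, the policy plays $0$ on the test prompt for $\lfloor8ku^2\rfloor$ rounds. The expected regret is $\Omega(u^2\sqrt k)=\Omega(u^2/\xi)$. This suffices because $d^2/J<1/\ell$.

**Part II: $d\ge\ell^{11}$.** Coordinate 1 is *slow* and coordinate 2 is *fast*. The next $m=\lfloor(d-2)/2\rfloor$ are *walk* coordinates, indexed by $i$, and the rest are fillers. Put

$$
n=\Big\lfloor\frac{d^2u^2}{\xi^2}\Big\rfloor\le T,\qquad h^2=\frac1{\ell^7du^2},\qquad\Delta=\frac\xi{\ell^2},\qquad w=\frac1{\sqrt m}\sum_ie_i,
$$

$$
\theta^*=\Big(\frac12+\Delta\Big)e_1+\frac12e_2,\qquad g=\frac12\Big(e_1-e_2+\frac w4\Big).
$$

Let $W_i$ be the current wins minus losses of $e_i/u$ against $0$. Use the fillers and the following prompts.

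| Prompt | Probability of each | Responses | Sampler |
|---|---|---|---|
| walk $i$ | $1/(8m)$ | $0,\ e_i/u$ | plays $0$ with probability $\frac12+\frac1\ell\mathbf 1\{W_i>0\}$ |
| slow | $1/32$ | $0,\ he_1$ | uniform |
| fast | $3/32-\ell^{-2}$ | $0,\ e_2$ | uniform |
| test | $\ell^{-2}$ | $0,\ g$ | plays $0$ |

The diversity is at least $h^2/64\ge\gamma$, and $g$ has reward $\Delta/2>0$. We show that $g$ is hidden first by shrinkage of the slow coordinate, and later by the bias of the walk coordinates.

We analyze an auxiliary run in which the learner is forced to play $0$ on the test prompt. In this run every $\psi_s$ lies on a coordinate axis, so $V_t$ is diagonal and (4) can be read coordinatewise.

*Step 1: the walks.* By (4), coordinate $i$ of $\hat\theta$ has the sign of $W_i$. Suppose $W_i>0$. Write $x>0$ for the estimated reward of $e_i/u$, and $b\ge0$ for its bonus. Its score in (1) exceeds that of $0$ by

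$$
\Big(\frac12+\frac1\ell\Big)\Big(\sigma(b+x)-\frac12\Big)-\Big(\frac12-\frac1\ell\Big)\Big(\sigma(b-x)-\frac12\Big)>0 .
$$

Thus, whatever the bonus, a visit to walk $i$ is informative with probability $\frac12+\frac1\ell\mathbf 1\{W_i>0\}$. An informative visit moves $W_i$ by a fair sign. Given the prompt sequence, the walks are independent martingales.

Let $A_i$ count the visits at which $W_i$ was positive on arrival, and let $W^{(j)}$ be the value of the walk after $j$ visits. We have $\mathbb E(W^{(j)})^2\ge j/2$ and $\mathbb E(W^{(j)})^4=O(j^2)$. Hölder's inequality gives $\mathbb E|W^{(j)}|=\Omega(\sqrt j)$. After $k\ge2$ visits, the martingale property yields

$$
\mathbb E[W_iA_i]=\sum_{j<k}\mathbb E\big[W^{(j)}\mathbf 1\{W^{(j)}>0\}\big]=\frac12\sum_{j<k}\mathbb E|W^{(j)}|=\Omega(k^{3/2}).\tag{6}
$$

Since $|W_iA_i|\le k|W_i|$, this product is sub-Gaussian at scale $O(k^{3/2})$.

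*Step 2: concentration.* Let $N_j$ count the informative comparisons on coordinate $j$. For $j=1,2$, let $M_j$ be the number of these won by the nonzero response, minus $N_j$ times its true win probability. Put $K=t/(8m)$ and $t_1=\lfloor\ell^2/2\rfloor$. With probability $1-O(1/T)$, the following hold for all $t_1\le t\le n$.

1. Part (b) holds with $h^2/64$ in place of $\gamma$. More than half of the rounds are informative filler comparisons, and each filler has at most $4t/d+\ell$ visits.
2. We have $N_1,N_2\ge t/100$. Each of $|M_1|$, $|M_2|$, $|\sum_iW_i|$ and $\|\sum_{s\le t}(z_s-\sigma(\langle\theta^*,\psi_s\rangle))\psi_s\|_2$ is at most $\sqrt{\ell t}$.
3. If $K\ge\ell$, each walk has between $K/2$ and $2K$ visits, and both $|W_i|$ and $|N_i-K/2-A_i/\ell|$ are at most $\sqrt{\ell K}$. Moreover, $\sum_iW_iA_i\ge\Omega(mK^{3/2})$.

These follow from the Chernoff and Azuma inequalities with a union bound. For the vector sum we use that a Hilbert-space martingale with $t$ increments of norm at most one exceeds $a$ in norm with probability at most $2e^{-a^2/(2t)}$ (Pinelis, 1994). The last claim follows from (6) and conditional independence, since the deviation is at most $\sqrt{\ell m}\,K^{3/2}$.

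*Step 3: the bonus of $g$ is small.* By item 1, $\bar r_t=\Omega((t/d+\ell)^{-1/2})$ and $\|g\|_{V_t^{-1}}\le\min\{1,O(\ell^4u\sqrt{d/t})\}$. The normalized radius of $g$ is therefore $O(\ell^4u)$, and

$$
b_t(g)\le f(Ju)\le\xi/J.\tag{7}
$$

*Step 4: the estimate of $g$ is negative.* Fix $t_1\le t\le n$. In this step, subscripts on $\hat\theta$ denote coordinates.

If $\|\hat\theta\|_2=1$, take the inner product of (4) with $\hat\theta-\theta^*$. Monotonicity of $\sigma$, item 2 and $\|\theta^*\|_2\le3/4$ give $\Lambda/4\le2\sqrt{\ell t}$. So $\Lambda\le8\sqrt{\ell t}$ in all cases.

For $j=1,2$, the mean-value theorem in (4) and item 2 give

$$
\hat\theta_j=\frac{I_j\theta_j^*+O(\sqrt{\ell I_j})}{\Lambda+I_j},\qquad I_1=\Theta(h^2t),\quad I_2=\Theta(t).\tag{8}
$$

Here $I_j$ is $N_j$ times the squared feature length times a slope in $[1/6,1/4]$. In particular, $I_1\le I_2$ and $\hat\theta_2=\frac12+O(\ell^{-1/2})$.

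*Case A: $\Lambda\ge\ell^2I_1$.* Since $\Lambda\ge1$, equation (8) gives $\hat\theta_1=O(\ell^{-1/2})$. As $\langle\hat\theta,w\rangle\le1$, we obtain $\langle\hat\theta,g\rangle\le-1/10$.

*Case B: $\Lambda<\ell^2I_1$.* Then $1\le\Lambda u^2=O(\ell^{-5}K)$. So $K=\Omega(\ell^5)$, and item 3 applies. With $x_i=\hat\theta_i/u\in[-1,1]$, equation (4) reads

$$
\Lambda u^2x_i+N_i\big(\sigma(x_i)-\tfrac12\big)=W_i/2 .
$$

Hence $|x_i|\le3|W_i|/N_i=O(\ell^{-2})$. Substitute $\sigma(x)-\frac12=\frac x4(1+O(x^2))$ and $N_i=\frac K2\big(1+\frac{2A_i}{\ell K}+O(\ell^{-2})\big)$. Since $A_i\le2K$, this gives

$$
x_i=\frac{4W_i}K\Big(1-\frac{2A_i}{\ell K}+O(\ell^{-2})\Big).
$$

Summing over $i$ and using items 2 and 3,

$$
\sum_ix_i\le\frac m{\sqrt K}\Big(O\big(\sqrt{\ell/m}\big)-\Omega(\ell^{-1})+O(\ell^{-3/2})\Big).
$$

The negative term dominates. Therefore

$$
\langle\hat\theta,w\rangle=\frac u{\sqrt m}\sum_ix_i\le-\Omega(\ell^{-1})\,\frac{ud}{\sqrt t}.
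$$

On the other hand, (8) and $I_1\le I_2$ give

$$
\hat\theta_1-\hat\theta_2\le\Delta+O\big(\sqrt{\ell/I_1}\big)=O(\ell^{-3/2})\,\frac{ud}{\sqrt t},
$$

where we used $\xi\le ud/\sqrt t$ and $d\ge\ell^{11}$. Thus $\langle\hat\theta,g\rangle\le-\Omega(\xi/\ell)$.

*Step 5: conclusion.* In both cases, (7) gives $\langle\hat\theta,g\rangle+b_t(g)<0$. So rule (1) itself plays $0$ on the test prompt in round $t+1$.

With probability at least $1/3$, the event of Step 2 holds and no test prompt occurs in the first $t_1$ rounds. The true and auxiliary runs then coincide through round $n$. Each of the $n-t_1\ge n/2$ later policies has regret at least $\ell^{-2}\Delta/12$. The expected regret is $\Omega(d^2u^2/(\ell^4\xi))$, which suffices. ∎

### A.2 Proofs of Theorems 1 and 2

We first show that, for either statistic and every $\varepsilon$ in (2),

$$
\frac{\mathfrak R(f)}{d\sqrt T}\gtrsim1+\sup_{1\le u\le U}\frac{\min\{1,f(u/\omega)\}}{\tau u^2}+\mathrm{Under}(f).\tag{9}
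$$

The first term is Lemma 5. For the second, apply Lemma 6 and use $B\ge7^{-p}f(u/\omega)$. If $T<C_2$ or $B<C_2L\tau u$, the term at $u$ is $\lesssim1$, and Lemma 5 covers it.

For the third term, fix $1\le u\le U$ with $f(u)\le1$. If $u\le J^{2p+1}$, Lemma 5 again suffices. Otherwise put $u'=u/J^{2p+1}$ and $\xi=\max\{\tau u',f(u)/J\}\le1/J$. Admissibility gives $f(Ju')\le f(u)/J^2\le\xi/J$. Lemma 7 then yields

$$
\mathfrak R(f)\ge\frac{d^2u'^2}{J\xi}\gtrsim d\sqrt T\min\Big\{u,\frac{\tau u^2}{f(u)}\Big\}.
$$

This proves (9).

**Proof of Theorem 1.** Let $Q=\min\{\sqrt{U/\omega},(\tau\omega^2)^{-1/3}\}$ and write $c=\kappa\tau$.

*Upper bound.* With $c=0$ the rule does not depend on $\varepsilon$, so Lemmas 2 and 3 give regret $\lesssim d\sqrt T\,U$.

Next take $\kappa=\omega\max\{2C_0\sqrt L,Q\}$, so that $c\ge2\beta\varepsilon$. If $\varepsilon>\sqrt{2d/t}$, then $\bar r_t+\varepsilon\le2\varepsilon$ and $\Gamma_t=0$. Lemma 3 covers all other $t\ge1$, with

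$$
\mathrm{Under}(f)\le\min\Big\{\frac U\kappa,\frac1{\tau\kappa^2}\Big\}\le Q .
$$

Lemmas 2 and 4 give regret $\lesssim d\sqrt T(1+Q+\kappa/\omega)\lesssim d\sqrt T(1+Q)$.

*Lower bound.* Let $Q_*=\min\{U,Q\}$. By Lemma 5, we may assume $Q_*\ge1$. If $\kappa\ge\omega Q_*$, the second term of (9) at $u=1$ equals $\min\{1/\tau,\kappa/\omega\}\ge Q_*$.

Otherwise take $u=\max\{Q_*,\omega Q_*^2\}\in[1,U]$. Then $f(u)\le\max\{\tau\omega Q_*^2,\tau\omega^2Q_*^3\}\le1$, so $\mathrm{Under}(f)\ge\min\{u,u/\kappa\}\ge Q_*$.

For the final assertions, note that $\varepsilon\le\sqrt{d/T}$ implies $\omega\le2$, and that the rate is nonincreasing in $\omega$. For $\omega\in[1,2]$, its factor over $d\sqrt T$ has order $\min\{(d\gamma)^{-1/4},\tau^{-1/3}\}$. ∎

**Proof of Theorem 2.** Lemma 3 applies to every $t\ge1$, so Lemmas 2–4 give the upper bound. Since $\omega\in[1,2]$, we have $f(u/\omega)\ge2^{-p}f(u)$, and (9) gives the lower bound. ∎

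### A.3 Proof of Corollary 1

For $f\equiv0$, we have $\mathrm{Over}(f)=0$ and $\mathrm{Under}(f)=U$.

For $f(u)=\kappa\tau u^q$, the quantity $\mathrm{Over}(f)$ is nondecreasing in $\kappa$ and $\mathrm{Under}(f)$ is nonincreasing. It suffices to find a $\kappa$ at which both equal $\mathcal A_q$. Let $u_*$ be the minimum appearing in the definition of $\mathcal A_q$.

Take $\kappa=\mathcal A_q$ if $q\le2$, and $\kappa=\mathcal A_q^{1-q}$ if $q\ge2$. Then $f(u_*)$ equals $\tau u_*^{(q+2)/2}$ or $\tau u_*^{(3q-2)/q}$, respectively. In both cases $f(u_*)\le1$, with equality unless $u_*=U$. So both suprema may be taken over $[1,u_*]$:

$$
\mathrm{Over}(f)=\max_{1\le u\le u_*}\kappa u^{q-2},\qquad
\mathrm{Under}(f)=\max_{1\le u\le u_*}\min\{u,\ u^{2-q}/\kappa\}.
$$

For $q\le2$, these maxima are attained at $u=1$ and $u=u_*$, respectively. For $q\ge2$, they are attained at $u=u_*$ and $u=\mathcal A_q$. All four values equal $\mathcal A_q$. At $q=2$, the choice is $\kappa=1$ and $\mathcal A_2=1$. ∎
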